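# Exact Imitation Forces the Mechanism: Architecture-Independent Mediation in Generic Rotary Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation studies attribute a language model's answer shift to particular heads and neurons. Could a differently built system produce the same shift without them? We study this for almost every choice of real weights of a pre-norm RoPE transformer with SwiGLU blocks, on prompts that begin with a reserved token. Consider any program with finitely many stored numbers that uses arithmetic, radicals, exponentials, logarithms and branching, and that reproduces one logit difference *exactly*. We prove that, on all but finitely many prompts, it contains the transformer's computation at the prediction position above the first attention sublayer. Prompt-dependent linear maps recover the gates and attention logits and translate small interventions on them. Under repeated evidence, mediated-effect scores therefore transfer to the program. If the program is defined under all real interventions, neuron pruning and attention knockout transfer too. We also prove a sharp cost bound: on a prefix-free set of prompts, $p$ stored numbers can save even one exponential of this computation on at most $p$ prompts. The results concern exact real arithmetic and make no claim about approximate imitation.

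## 1 Introduction

A misleading assertion, repeated often enough, can displace an answer that a language model knows. Hu et al. (2026a) trace this *contextual override* through prompts $y\|x^N\|z$, in which an assertion $x$ is repeated $N$ times. They score heads and neurons by a gradient times a displacement, and they validate the scores by pruning at the prediction position. Their aim is a causal explanation of the behavior.

Such an explanation might describe only one of many ways to produce the behavior. Repetition makes the concern concrete. The answer shift is a single convergent sequence of numbers (Hu et al., 2026b), and one might expect a small recurrent model or a closed formula to generate it. This suggests a question: *must every system with the same answer shift contain the same mediators?*

We show that, for generic weights and exact agreement, every system built from elementary operations must. The competing system can be a larger transformer, a state-space model, a program with loops, or a different formula for each prompt. It may know the weights and store finitely many further numbers that depend on them in any way. Only one scalar per discrete prompt is compared.

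The proof rests on the fact that the exponentials evaluated inside a generic transformer are algebraically independent, apart from coincidences in the first sublayer. An exact identity between two outputs therefore survives when these exponentials are changed. Changing them is an intervention. The prediction position plays a special role because its exponentials are not shared with prompts of other repetition counts.

Under the architectural conditions of Assumption 3.1, our contributions are the following.

- **Mechanism Transfer.** With finitely many exceptional prompts, every exact imitator implements the prediction position above the first attention sublayer, up to linear maps (Theorem 3.4). This carries mediated effects across architectures (Corollary 3.5).
- **The Exact Value of Memorization.** On prefix-free prompts, each stored number makes at most one prompt cheaper than this part of a decoding step, even when the key–value cache is free (Theorem 3.6).
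- **Optimality of the Forward Pass.** No exact imitator saves more than a constant number of exponentials and logarithms, or uses fewer nested ones on long prompts (Theorem 3.7). With at least three layers, this is an unconditional quadratic lower bound, even for repeated evidence.

## 2 Related Work

**Mediation and Causal Abstraction.** Component-level mediation analysis of language models goes back to Vig et al. (2020). We take the repetition protocol, the score and the focus on the prediction position from Hu et al. (2026a). Our notion of implementation is a per-prompt version of the linear alignments of Geiger et al. (2024). Some restriction on the alignment is needed, since unrestricted alignments make abstraction vacuous (Sutter et al., 2025). Olah et al. (2020) conjecture that different networks develop the same circuits, while Méloux et al. (2025) find multiple explanations of one behavior on small tasks.

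**Identifiability.** Fefferman (1994) identifies generic tanh networks from their input–output maps. For attention, Henry et al. (2025) and Konda (2026a) study the fibers of the parametrization, and Konda (2026b) treats LLaMA-style decoders. A recent extraction method recovers decoder weights from repeated token IDs (arXiv:2612.30743). These works compare models within a prescribed family, and there they recover more than we do, namely the weights. We allow the competitor to be any elementary program. In that generality, alignment of individual neurons is false (Proposition 4.1). Maiorca et al. (2026) give a model-agnostic result for input sensitivities, assuming agreement under continuous input perturbations.

**Complexity and Transcendence.** The quadratic lower bounds of Keles et al. (2023) and Alman and Song (2023) are conditional and concern worst-case inputs. Saha et al. (2026) prove direct-sum bounds for many heads and layers. Our bounds hold for one fixed model after arbitrary finite preprocessing, but they require exact output.

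Our main tool is the theorem of Ax (1971), which Marcotte and Bruna (2026) apply to interpolation by attention networks. Its use at generic points follows Kirby (2010) and Bays et al. (2010). The defect function in our proofs is the predimension used by Zilber (2005). The principle that identities between elementary functions arise from linear relations among exponents is classical (Rosenlicht, 1976; Risch, 1979). We add the independence and sensitivity lemmas for transformers, the transfer of interventions, and the sharp count for stored numbers.

## 3 Architecture-Independent Mediation

We first define the model and its imitators, then state the transfer theorem and the cost bounds. All proofs are in Appendix A.

### 3.1 Problem Setup and Notation

The transformer has width $d$ and $L$ layers, each with $H$ heads and $m$ neurons. We number its sublayers $j=1,\dots,2L$, with attention at odd $j$. After absorbing normalization gains into the adjacent matrices, RMSNorm is
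$$\nu(E)=E/\sqrt{|E|^2+\epsilon}.$$

On a prompt $w=w_1\cdots w_n$, the state $E_0(t)$ is the embedding of $w_t$. Sublayer $j$ adds its component outputs $O_c(t)$ to $E_{j-1}(t)$. Within sublayer $j$, write $\nu_t=\nu(E_{j-1}(t))$.

An attention head has RoPE logits $s(t,i)$ formed from $W_Q\nu_t$ and $W_K\nu_i$, and values $v_i=W_OW_V\nu_i$. Its output is
$$O(t)=\sum_{i\le t}\pi_iv_i,\qquad \pi_i=\frac{e^{u_i}}{\sum_{l\le t}e^{u_l}},\qquad u_i=s(t,i)-s(t,1).\tag{1}$$
Heads may share $W_K$ and $W_V$ in groups. Queries and keys may also pass through an RMSNorm with learned gains before rotation, as in Qwen3.

A SwiGLU neuron with weights $a_r,b_r,f_r\in\mathbb R^d$ has output
$$O(t)=\sigma_ro_r,\qquad \sigma_r=\frac{e^{u_r}}{1+e^{u_r}},\qquad u_r=\langle a_r,\nu_t\rangle,\qquad o_r=u_r\langle b_r,\nu_t\rangle f_r.\tag{2}$$

The **answer shift** is the logit difference
$$g(w)=\langle\Delta,\nu(E_{2L}(n))\rangle .$$
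All weights, including the embeddings and $\Delta$, form a vector $\theta\in\mathbb R^P$.

**Assumption 3.1 (Architecture).** We have $L\ge2$, $H\ge1$, $m\ge d\ge4$ and $\epsilon>0$. Some RoPE frequency is a nonzero algebraic number; the standard schedule contains the frequency $1$. The vocabulary $\mathcal V$ is finite. Every prompt begins with a reserved token that occurs nowhere else in it.

We call the numbers $u_i$ for $i\ge2$ in (1), and $u_r$ in (2), the **units** of the transformer. To **shift** a unit $u$ by $\tau$ is to replace $e^u$ by $e^{u+\tau}$ and recompute everything downstream. As $\tau\to-\infty$, a shift prunes a neuron or knocks out an attention edge.

The **prediction units** of $w$ are the units at position $n$ in sublayers $2,\dots,2L$. Their number is
$$k(w)=Lm+(L-1)H(n-1).$$
For $\tau\in\mathbb R^{k(w)}$, write $g(\tau)$ and $u(\tau)$ for the answer shift and the vector of prediction units under these shifts.

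### 3.2 Exact Imitators and Mechanism Transfer

Fix a countable field $C\subset\mathbb C$ of free constants, as constructed in Lemma A.1. It does not depend on $\theta$, and it contains all computable numbers.

**Definition 3.2 (Exact Imitator).** Let $W$ be any set of prompts of length at least two. An *imitator on $W$ with $p$ stored numbers* consists of a vector $\phi\in\mathbb C^p$ and, for each $w\in W$, a finite *trace* with output exactly $g(w)$. A trace starts from $\theta$, $\phi$ and $C$. It applies field operations, radicals of nonzero numbers, exponentials and logarithms.

The vector $\phi$ and the traces may depend arbitrarily on $\theta$. Each run of a halting program with these operations, comparisons and rounding is a trace, once its branches and rounded values are fixed. The definition therefore covers ReLU, tanh, softplus, expert routing and deterministic chains of thought. For a student network, $\phi$ is its weight vector.

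Each exponential or logarithm in a trace is a **gate** that enforces a relation $X=e^{u'}$, in one direction or the other. We call $u'$ its exponent. Shifting the gate changes the relation to $X=e^{u'+\tau'}$, with branches held fixed. Write $g'(\tau')$ and $u'(\tau')$ for the resulting output and vector of exponents; these are analytic near $0$. The number of gates is $\operatorname{cost}(w)$, and the **depth** is the largest number of gates on a dependency chain.

**Definition 3.3 (Implementation).** The imitator *implements the prediction position* of $w$ if there are rational matrices $\Lambda$ and $M$ with $M\Lambda=I_{k(w)}$ such that, for all $\tau$ near $0$,
$$g'(\Lambda\tau)=g(\tau),\qquad M\big(u'(\Lambda\tau)-u'(0)\big)=u(\tau)-u(0).\tag{3}$$

Thus $\Lambda$ translates interventions, and $M$ reads off their internal consequences. Equation (3) is exact and includes all interactions between units.

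From now on, Assumption 3.1 holds and $\theta$ is **generic**. This means that $\theta$ lies outside one Lebesgue-null set, specified in Appendix A.1, that does not depend on the prompts or the imitator.

**Theorem 3.4 (Mechanism Transfer).** *For every imitator on $W$ with $p$ stored numbers, there is a set $\mathcal A\subset W$ of at most $p$ prompts such that the imitator implements the prediction position on all but at most*
$$\sum_{w\in\mathcal A}\big(|w|+\operatorname{cost}(w)\big)$$
*prompts of $W$.*

The number of exceptions is finite even when $W$ is infinite. Among the exponentially many prompts of length $n$, an imitator with polynomial storage and cost has only polynomially many exceptions.

### 3.3 Mediated Effects under Repeated External Evidence

Let $w^{(N)}=y\|x^N\|z$, with $y,x,z$ nonempty. The score of Hu et al. (2026a), taken at the prediction position, is
$$I^D_c=\big\langle\nabla_{O_c}g(w^{(N_m)}),\,O_c(N^*)-O_c(0)\big\rangle .$$

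Call a trace **regular** if it is real and if, under all real shifts, its divisors stay nonzero and the arguments of its radicals and logarithms stay positive. The forward pass of any transformer of the form (1)–(2) is regular, whatever its size and weights.

**Corollary 3.5 (Transfer of Scores and Pruning).** *Suppose that an imitator reproduces $g(w^{(N)})$ for every $N$. For all sufficiently large $N_m$, the following hold on $w^{(N_m)}$, with the matrix $\Lambda$ of Definition 3.3.*

1. *Let $c$ be a neuron, or a head outside the first layer, and let $N^*$ be arbitrary. Some shift direction $\tau^c$, supported on the units of $c$, moves $O_c$ with velocity $O_c(N^*)-O_c(0)$. It satisfies $I_c^D=\langle\nabla g'(0),\Lambda\tau^c\rangle$.*
2. *If the trace is regular, then (3) holds for all real $\tau$. Let $\mathbf 1_J$ indicate any set $J$ of prediction units. Then $\lim_{s\to\infty}g'(-s\Lambda\mathbf 1_J)$ is the transformer's answer shift after the neurons and attention edges in $J$ are removed.*

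So if pruning $q$ neurons reverses the override on such a prompt, an intervention in a corresponding $q$-dimensional subspace reverses it in the regular imitator, with the same limiting margin.

### 3.4 The Cost of Reproducing the Answer Shift

A set of prompts is *prefix-free* if no member is a prefix of another. The prompts $w^{(N)}$ are prefix-free whenever the last token of $z$ occurs only once in $x\|z$.

**Theorem 3.6 (Exact Value of Memorization).** *Let $W$ be prefix-free. Allow the trace for $w$ to read, at no cost, every value that the transformer computes at earlier positions of $w$ or in its first sublayer. An imitator with $p$ stored numbers then has $\operatorname{cost}(w)<k(w)$ on at most $p$ prompts.*

Both numbers are optimal. Ordinary decoding has cost $k(w)$, and a lookup table has cost zero on $p$ prompts.

For the whole forward pass, let $U(w)$ be the rational span of $C$ and the units on which $g(w)$ depends in the computation graph. Put $\operatorname{opt}(w)=\dim_{\mathbb Q}U(w)/C$.

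**Theorem 3.7 (Optimality of the Forward Pass).**

1. *The transformer can be evaluated with depth $2L$ and cost*
$$\operatorname{opt}(w)=(L-2)H\tbinom n2+H(n-1)+(L-1)mn+m+k_1(w),$$
*where $0\le k_1(w)\le H|\mathcal V|^2n$.*
2. *Every imitator has a constant $B$ such that $\operatorname{cost}(w)\ge\operatorname{opt}(w)-B$ for all $w\in W$. Its depth is at least $2L$ whenever $|w|>B+1$.*
3. *Suppose there are at least two unreserved tokens, and let $1\le t\le n$. An imitator with $p$ stored numbers reproduces $g$ at cost below $(L-2)H\big[\binom n2-\binom t2\big]$ on at most a fraction $pLHn^2\,2^{-t}$ of the prompts of length $n$.*

For $L\ge3$, even $2^{o(n)}$ stored numbers therefore leave the leading term of the cost unchanged on almost all prompts.

## 4 Diagnostic Controls

Two constructions show that Theorem 3.4 needs both its exceptions and its linear maps.

**Proposition 4.1 (Limits of Transfer).**

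1. *For any $p\ell$ distinct prompts of equal length $n\ge2$, some imitator with $p$ stored numbers and cost $O(\ell n^2)$ implements the prediction position on none of them.*
2. *Some imitator with no stored numbers and cost $\operatorname{opt}(w)$ represents the shift of each single last-layer neuron as a simultaneous shift of $m$ gates.*

By the first part, the number of exceptions can grow in proportion to storage times cost. The second part bears on the sparsity found by Hu et al. (2026a). The dimension of a pathway transfers to the imitator, but its sparsity in the imitator's own coordinates need not.

## 5 Conclusion

For a generic rotary transformer, one exact logit difference fixes the causal structure of the prediction position above the first sublayer. This holds up to linear maps and finitely many exceptional prompts, in every implementation by elementary operations. The answer shift under a single repeated assertion already suffices, although it converges and involves only a few tokens.

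## Limitations

Exactness is essential, since approximate evaluation needs no exponentials at all. Floating-point checkpoints have rational weights and are not generic, although an arbitrarily small random perturbation with a density makes them so almost surely. The alignment matrices may depend on the prompt, and we give no procedure for finding them. We do not bound how large the exceptional repetition counts can be. Corollary 3.5 covers the removal of attention edges but not the zeroing of a whole head. Transformers with sliding windows are not covered as the imitated model, and imitators may not call non-elementary functions such as erf.

## A Theorem Framework

**Proof roadmap.** Appendix A.1 turns Ax's theorem into an inequality that holds at almost every $\theta$. Appendix A.2 shows that the units are independent, and Appendix A.3 shows that every rational shift of them affects the output. Appendix A.4 combines these facts to prove the transfer theorem. The remaining subsections prove the other statements.

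### A.1 Detailed Notations and Generic Weights

We write td for transcendence degree. Unless a field is named, spans, dimensions and linear independence are over $\mathbb Q$. Let $\omega$ be the algebraic frequency in Assumption 3.1 and put $\zeta=e^{i\omega}$. By the Hermite–Lindemann theorem, $\zeta$ is transcendental.

**Theorem (Ax, 1971).** *Let $f_1,\dots,f_k$ be holomorphic functions on a connected complex manifold that are independent modulo constants. Then $\operatorname{td}_{\mathbb C}\mathbb C(f,e^f)\ge k+\operatorname{rank}Df$, where the rank is the generic rank.*

**Lemma A.1.** *Any countable subset of $\mathbb C$ lies in a countable algebraically closed field $C$, closed under $\exp$, with the following property. For almost every $\theta\in\mathbb R^P$, all $u_1,\dots,u_k\in\mathbb C$ that are independent modulo $C$ satisfy*
$$\operatorname{td}_CC(\theta,u,e^u)\ge P+k.$$

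*Proof.* Consider holomorphic functions $\theta,u$ on a connected manifold, where $\theta$ has rank $P$ and the $u_i$ are independent modulo constants. Extend $u$ by $l$ coordinates of $\theta$ to a basis of the span of $(u,\theta)$ modulo constants. Apply Ax's theorem and discard the $l$ new exponentials. This gives
$$\operatorname{td}_{\mathbb C}\mathbb C(\theta,u,e^u)\ge P+k.\tag{4}$$

Start with any countable field containing the given set. For each variety $Y\subset\mathbb C^{P+2k}$ over this field with $\dim Y<P+k$, partition the analytic set $\{(\theta,u):(\theta,u,e^u)\in Y\}$ into countably many connected complex manifolds. On a piece where $\theta$ has rank $P$, (4) forces some nontrivial rational combination of the $u_i$ to be constant. Adjoin these countably many constants, and close under $\exp$ and algebraic closure. Repeat countably often, and let $C$ be the union.

Each remaining piece projects into countably many complex submanifolds of $\mathbb C^P$ of dimension below $P$. These meet $\mathbb R^P$ in a null set. Take $\theta$ outside all these null sets. If $u$ violated the inequality, then $(\theta,u)$ would lie on a piece of the first kind, and $u$ would be dependent modulo $C$. ∎

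We take $C$ to contain the computable numbers, $\epsilon$ and the frequencies. Let $\mathcal F$ be the countable family of analytic functions on $\mathbb R^P$ generated from the coordinates and $C\cap\mathbb R$ by ring operations, $\exp$, and reciprocals and square roots of positive functions. We call $\theta$ **generic** if it satisfies Lemma A.1 and
$$f\in\mathcal F,\quad f(\theta)\in C\quad\Longrightarrow\quad f\text{ is constant}.\tag{5}$$
Almost every $\theta$ is generic, because level sets of nonconstant analytic functions are null.

**Specializing weights.** All values of the transformer belong to $\mathcal F$, as do their derivatives with respect to shifts at zero. By (5), an identity among them with rational coefficients that holds at $\theta$ holds for all weights. We use two specializations.

- To *silence* a component, set its output weights $W_O$ or $f_r$ to zero.
- To *probe* a head, support $W_Q,W_K$ on the plane of frequency $\omega$, set any query and key gains to one, and keep the term bilinear in $(W_Q,W_K)$. The logit becomes
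$$\operatorname{Re}\big[\zeta^{t-i}(\xi\cdot\nu_t)(\eta\cdot\nu_i)\big]\tag{6}$$
with arbitrary $\xi,\eta\in\mathbb C^d$. In a real linear identity we may drop $\operatorname{Re}$, since $\xi$ can be multiplied by $\sqrt{-1}$.

Silencing the lower sublayers makes the states equal to the embeddings. It follows that, at generic $\theta$, the quantities $\nu_t$, $\langle\Delta,o_r\rangle$ and $\langle\Delta,v_i-v_1\rangle$ for $i\ge2$ are nonzero. It also follows that $o_1,\dots,o_m$ span $\mathbb R^d$ over $\mathbb R$. The map $\nu$ has an invertible Jacobian everywhere.

**The defect.** Fix $\phi\in\mathbb C^p$. For a rational vector space $C\subset V\subset\mathbb C$ with $\dim V/C<\infty$, let $K_V$ be the algebraic closure of $C(\theta,\phi,V,e^V)$. Define
$$\delta(V)=\operatorname{td}\big(K_V/C(\theta)\big)-\dim V/C.$$
Then $\delta(C)\le p$, and Lemma A.1 gives $\delta(V)\ge0$.

Suppose that $u\notin V$ and that one of $u,e^u$ lies in $K_V$. Then
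$$\delta(V+\mathbb Qu)\le\delta(V),\tag{7}$$
with equality exactly when the other one is transcendental over $K_V$. In particular, adjoining the exponents of a trace in order never increases $\delta$.

A unit at position $t$ depends only on the prefix $w_1\cdots w_t$, so we index units by prefixes. Let $F_j$ be the algebraic closure of the field generated over $C(\theta)$ by the exponentials of all units in sublayers at most $j$, over all prefixes. The states $E_j$ have entries in $F_j$. The units of sublayer $j$, and the entries of its vectors $v_i$ and $o_r$, lie in $F_{j-1}$.

**Lemma A.2.** *If some units of sublayer $j$ are independent modulo $C$ and the units of lower sublayers, then their exponentials are algebraically independent over $F_{j-1}$.*

*Proof.* Take $p=0$. Adjoin, sublayer by sublayer, the lower units at any sufficiently large finite prefix-closed set of prefixes. Then adjoin the given units. The defect starts at zero, cannot increase and cannot be negative. So equality holds in (7) at every step. ∎

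### A.2 Independence of the Units

**Lemma A.3.** *The units of sublayers $2,\dots,2L$, over all prefixes, are independent modulo $C$ and the units of sublayer $1$. In sublayer $1$, the units of one head at one prefix are independent modulo $C$.*

*Proof.* **Step 1: One row of sublayer 1.** A relation has the form $\sum_{i\le t}q_is(t,i)\in C$ with $q_1=-\sum_{i\ge2}q_i$. By (5) the left side is constant, and setting $W_Q=0$ shows that it is zero. Probe the head with all embeddings equal and nonzero. This gives $\sum_iq_i\zeta^{t-i}=0$, so every $q_i$ vanishes.

**Step 2: Reduction to one component.** For the first assertion, we induct on the highest sublayer $j\ge2$ that occurs in a relation. By (5), the relation holds for all weights. Choose a component of sublayer $j$ that occurs in it. Subtract the same relation with that component's $a_r$ or $W_Q$ set to zero. We obtain a vanishing nontrivial combination of the units of this one component.

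**Step 3: The case $j=2$.** Since $a_r$ is arbitrary, the relation reads
$$\sum_wq_w\,\nu(E_1(w))\equiv0,$$
where $E_1(w)$ is the state at the last position of the prefix $w$.

Embed the reserved token as $(\sqrt2,0,\dots,0)$. Embed each other token $b$ as $(0,1,\operatorname{Re}\kappa_b,\operatorname{Im}\kappa_b,0,\dots,0)$, where the $\kappa_b$ are distinct roots of unity. Silence all but one head of sublayer 1. For any small $\eta\in\mathbb C$, we can give this head the logits
$$s(t,1)=0,\qquad s(t,i)=\operatorname{Re}(\eta\,\zeta^{t-i}\kappa_{w_i})\quad(i\ge2).$$
Query and key normalization only rescales $\eta$ here, since all unreserved tokens have equal query norms and equal key norms.

Let the value be $(\lambda,0,\dots,0)$ at the reserved token and zero elsewhere. Then $E_1(w)$ is the embedding of $w_t$ plus $(\lambda\pi_1(w),0,\dots,0)$, where
$$1/\pi_1(w)=1+\sum_{i=2}^t\exp\operatorname{Re}(\eta\,\zeta^{t-i}\kappa_{w_i}).$$
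The numbers $\zeta^l\kappa_b$ are distinct for distinct pairs $(l,b)$. By linear independence of exponentials, distinct prefixes give distinct analytic functions of $\eta$. Fix $\eta$ so that the finitely many numbers $\pi_1(w)$ in the relation are distinct.

Now $|E_1(w)|^2+\epsilon$ is a real quadratic in $\lambda$ with no real root. Its constant term is $2+\epsilon$ and its leading coefficient is $\pi_1(w)^2$. No two of these quadratics are proportional, so no two share a root. Analytic continuation around a root changes the sign of exactly one term in the relation. Hence every $q_w$ is zero.

**Step 4: The case $j\ge3$.** Let $w$ be a longest prefix in the relation, and let $t=|w|$. If $t=1$, the relation says that a single neuron unit vanishes, which is false. So assume $t\ge2$.

By induction and Lemma A.2, the exponentials of sublayer $j-1$ are algebraically independent over $F_{j-2}$. Choose one of them, $X$, at the prefix $w$. Let $\partial=X\,\partial/\partial X$, extended to a derivation of $F_{j-1}$. It kills $E_{j-1}$ at every other prefix. At $w$, the vector $\partial E_{j-1}$ equals
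$$\sigma_r(1-\sigma_r)o_r\qquad\text{or}\qquad\pi_i\sum_l\pi_l(v_i-v_l).$$
Both are nonzero. For the second, the $\pi_l$ are linearly independent over $F_{j-2}$ and $v_i\ne v_1$. Thus the input $\nu_t$ of sublayer $j$ has $\partial\nu_t\ne0$. Its entries are functions in $\mathcal F$ of the embeddings and the weights below sublayer $j$.

Apply $\partial$ to the relation. Only the terms at $w$ remain, and by (5) their sum vanishes for all weights. For a neuron this says $q_w\langle a_r,\partial\nu_t\rangle\equiv0$, which is false.

For a head, write the terms at $w$ as $\sum_{i\le t}q_is(t,i)$. Probing and then setting $\eta=\xi$ gives
$$(\xi\cdot\partial\nu_t)\;\xi\cdot\Big(\sum_{i<t}q_i\zeta^{t-i}\nu_i+2q_t\nu_t\Big)\equiv0.$$
The first factor is not identically zero, so the second is. Silence the lower sublayers and make all embeddings equal and nonzero. Then $\sum_{i<t}q_i\zeta^{t-i}+2q_t=0$, so all $q_i$ vanish. This contradicts the choice of $w$. ∎

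### A.3 Every Rational Shift Is Visible

Assign a rational *rate* $\alpha_u$ to each unit of a prompt. Shift each unit by $s\alpha_u$, and let a dot denote $d/ds$ at $s=0$.

**Lemma A.4.**

(a) *If $\dot E_j(t)=0$, then every unit on which $E_j(t)$ depends has rate zero. If $\dot g=0$, then every unit on which $g$ depends has rate zero.*

(b) *Let $j,t\ge2$. If $\dot u\in\mathbb Q$ for every unit of sublayer $j$ at position $t$, then $\dot E_{j-1}(t)=0$.*

*Proof.* (a) By (5), the hypotheses hold for all weights. Since $\Delta$ is arbitrary, $\dot g=0$ implies $\dot E_{2L}(n)=0$. It remains to prove the first statement, which we do by induction on $j$.

Silencing sublayer $j$ gives $\dot E_{j-1}(t)=0$. Silencing all but one of its components then gives $\dot O_c(t)=0$ for each component $c$.

For a neuron, this says $\alpha_r\sigma_r(1-\sigma_r)o_r=0$, so $\alpha_r=0$.

For a head, put $X_i=e^{u_i}$ and $\alpha_1=0$. Clearing denominators gives
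$$\sum_{i,l\le t}X_iX_l\big[\dot v_i+(\dot u_i+\alpha_i)(v_i-v_l)\big]=0.$$
The brackets have entries in $F_{j-1}$. We have $X_1=1$, and $X_2,\dots,X_t$ are algebraically independent over $F_{j-1}$ by Lemmas A.2 and A.3. So all coefficients of this quadratic form vanish.

The coefficient of $X_i^2$ gives $\dot v_i=0$. This holds for all value weights, so $\dot E_{j-1}(i)=0$ for every $i\le t$, and hence $\dot u_i=0$. The coefficient of $X_1X_i$ now gives $\alpha_i(v_i-v_1)=0$, so $\alpha_i=0$.

In both cases, the induction hypothesis applies to every state that sublayer $j$ reads.

(b) By (5), each $\dot u$ is constant in the weights. It vanishes when $a_r$ or $W_Q$ is zero, so it is zero. For a neuron, $\langle a_r,\dot\nu_t\rangle\equiv0$ gives $\dot\nu_t=0$. For a head, probing the unit $s(t,t)-s(t,1)$ gives
$$\dot\nu_t\otimes\nu_t+\nu_t\otimes\dot\nu_t=\zeta^{t-1}\big(\dot\nu_t\otimes\nu_1+\nu_t\otimes\dot\nu_1\big).$$
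Both tensors are real and $\zeta^{t-1}$ is not, so both vanish. Since $\nu_t\ne0$, we get $\dot\nu_t=0$. ∎

### A.4 Proof of Theorem 3.4

Let $U'(w)$ be the span of the exponents in the imitator's trace on $w$.

**Step 1: Anchors.** Start with $V_0=C$. As long as some $w\in W$ satisfies
$$\delta\big(V_0+U(w)+U'(w)\big)<\delta(V_0),$$
put $w$ in $\mathcal A$ and replace $V_0$ by this larger space. Since $0\le\delta\le p$, the process stops with $|\mathcal A|\le p$.

Fix any $w\in W$ and put $V=V_0+U(w)+U'(w)$. By (7) and the stopping rule, $\delta(V)=\delta(V_0)$.

**Step 2: Derivations.** Let $\alpha:V\to\mathbb Q$ be linear and zero on $V_0$. We construct a derivation $D_\alpha$ of $K_V$ that kills $K_{V_0}$ and satisfies
$$D_\alpha e^u=e^u\big(D_\alpha u+\alpha(u)\big)\qquad\text{for all }u\in V.\tag{8}$$

Adjoin the exponents of the two traces in order. Whenever an exponent $u$ enlarges the span, equality holds in (7). One of $u,e^u$ then lies in the current field, and the other is transcendental over it. We can therefore choose the derivative of the latter so that (8) holds for $u$, and extend uniquely to the algebraic closure. The map $u\mapsto D_\alpha e^u/e^u-D_\alpha u$ is linear over $\mathbb Q$, so (8) holds on all of $V$.

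**Step 3: Derivations are interventions.** The Taylor map
$$T(a)=\sum_{l\ge0}\frac{s^l}{l!}D_\alpha^la$$
is a ring homomorphism $K_V\to K_V[[s]]$. It fixes $K_{V_0}$ and satisfies $\frac d{ds}T(a)=T(D_\alpha a)$.

By (8), the series $Y=T(e^u)$ solves $Y'=Y\,(T(u)'+\alpha(u))$ with $Y(0)=e^u$. Hence
$$T(e^u)=\exp\big(T(u)+s\alpha(u)\big).$$

Apply $T$ to every value in either trace. The inputs $\theta$, $\phi$ and $C$ are unchanged, and all algebraic operations are respected. Each gate with exponent $u$ is shifted by $s\alpha(u)$. Every operation has a unique power series solution with the given constant term. Thus $T(a)$ is the Taylor series of the value $a$ under these shifts.

Both traces output the same number $g(w)$, so their shifted outputs have the same Taylor series. Likewise, every rational linear relation among the exponents and $V_0$ persists under the shifts.

**Step 4: Linear readout.** Suppose that $\alpha$ also vanishes on $U'(w)$. Then the imitator is not shifted, so the transformer has $\dot g=0$. By Lemma A.4(a), $\alpha$ vanishes on $U(w)$. This holds for every such $\alpha$, so
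$$U(w)\subset V_0+U'(w)\qquad\text{for all }w\in W.\tag{9}$$

**Step 5: Counting exceptions.** Call a prefix $w$ *clean* if its prediction units are independent modulo the span of $V_0$, all units of sublayer 1, and all units at proper prefixes of $w$.

At most $\sum_{w\in\mathcal A}|w|$ prefixes are prefixes of anchors. To count the other unclean prefixes, work modulo $C$, the units of sublayer 1, and all units at prefixes of anchors. The image of $V_0$ has dimension at most $\sum_{w\in\mathcal A}\operatorname{cost}(w)$.

Each remaining unclean prefix $w$ gives an element of this image. That element is a combination of units at $w$ and its proper prefixes, with a nonzero part at $w$. These elements are independent: in a relation among them, the part at a longest prefix cannot cancel, by Lemma A.3. Therefore
$$\#\{\text{unclean prefixes}\}\le\sum_{w\in\mathcal A}\big(|w|+\operatorname{cost}(w)\big).\tag{10}$$

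**Step 6: Alignment.** Let $w\in W$ be clean. Choose a linear map $\Pi:V\to\mathbb Q^{k(w)}$ that sends the prediction units to the standard basis and kills $V_0$ and the other units of $w$. Let row $i$ of $\Lambda$ be $\Pi(u'_i)$.

By (9), the vector of prediction units can be written as $u=Mu'+v$, where $M$ is rational and $v$ has entries in $V_0$. Applying $\Pi$ gives $M\Lambda=I$.

For rational $\tau$, apply Step 3 with $\alpha=\langle\tau,\Pi(\cdot)\rangle$. This shifts the transformer by $s\tau$ and the imitator by $s\Lambda\tau$. So (3) holds near zero along every rational line. Each homogeneous Taylor term of the difference of the two sides vanishes on $\mathbb Q^{k(w)}$, and hence vanishes identically. This proves (3). ∎

### A.5 Proof of Corollary 3.5

By Theorem 3.4, (3) holds for all large $N_m$. We may also assume that the prompt has length $n>d$.

(1) Shifting a neuron moves its output with velocity $\sigma_r(1-\sigma_r)o_r$. This is a nonzero multiple of $f_r$, and every displacement of the output is a multiple of $f_r$.

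For a head in sublayer $j\ge3$, the velocities $\pi_i(v_i-O)$, $i\ge2$, have the same real span as the differences $v_i-v_1$. The sigmoids of sublayer $j-1$ are algebraically independent over $F_{j-2}$, and at each position the vectors $o_r$ span $\mathbb R^d$. So the coordinates of $E_{j-1}(1),\dots,E_{j-1}(n)$ are algebraically independent. The same holds for $\nu_1,\dots,\nu_n$, since $\nu$ has an algebraic inverse. As $n>d$, these points affinely span $\mathbb R^d$. The velocities therefore span the image of $W_OW_V$, which contains every displacement of the head.

This gives $\tau^c$ in both cases. By the chain rule and (3),
$$I^D_c=\langle\nabla g(0),\tau^c\rangle=\langle\nabla g'(0),\Lambda\tau^c\rangle.$$

(2) For a regular trace, both sides of (3) are analytic on all of $\mathbb R^{k(w)}$, so they agree everywhere. Units are bounded, because their inputs are normalized. Along $\tau=-s\mathbf 1_J$, the exponentials in $J$ therefore tend to zero. Every denominator in (1) and (2) is at least one, so the forward pass converges to the pruned one. ∎

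### A.6 Proof of Theorem 3.6

Let $S$ be a finite prefix-free set of prompts of length at least two. Let $V_*$ be the span of $C$, the units at proper prefixes of these prompts, and their units in sublayer 1. Let $K$ be the algebraic closure of $C(\theta,V_*,e^{V_*})$. It contains all values that the traces may read for free.

By Lemma A.3, the prediction units of all prompts in $S$ are jointly independent modulo $V_*$. The argument of Lemma A.2 then shows that their exponentials are algebraically independent over $K$, and that $\operatorname{td}(K/C(\theta))=\dim V_*/C$.

Let $K_w$ be the algebraic closure of the field generated over $K$ by the exponentials of the prediction units of $w$. Let $K_{-w}$ be the compositum of $K$ and the other fields $K_{w'}$. The fields $K_w$ and $K_{-w}$ are algebraically independent over the algebraically closed field $K$, so they are linearly disjoint over $K$.

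For a prediction unit $u$ of $w$, put $\gamma_u=\partial g/\partial\tau_u(0)\in K_w$.

**Lemma A.5.** *For each $w\in S$, the numbers $\gamma_u$ are linearly independent over $K$.*

*Proof.* Suppose that $\sum_u\alpha_u\gamma_u=0$ with $\alpha_u\in K$. Let a dot denote $\sum_u\alpha_u\,\partial/\partial\tau_u$ at zero, and put $\beta_u=\dot u+\alpha_u$. At the prediction position, for $j\ge2$,
$$\dot E_j=\dot E_{j-1}+\begin{cases}\sum_r\big[\sigma_r\dot o_r+\beta_r\sigma_r(1-\sigma_r)o_r\big],&j\text{ even},\\[2pt]\sum_{\text{heads}}\sum_{i\ge2}\pi_i\big[\dot v_i+\beta_i(v_i-O)\big],&j\text{ odd}.\end{cases}\tag{11}$$
Here $O=v_1+\sum_{i\ge2}\pi_i(v_i-v_1)$. The $\sigma_r$, or the $\pi_i$ with $i\ge2$, are algebraically independent over the field generated by $K$ and the lower sublayers. We may therefore treat (11) as a polynomial in them. Its constant term is $\dot E_{j-1}$.

Put $E=E_{2L}$, $G=\langle\Delta,E\rangle$ and $Q=|E|^2+\epsilon$. The hypothesis $\dot g=0$ says
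$$\dot G\,Q=G\,\langle E,\dot E\rangle.$$
The polynomial $G$ has degree one, with nonzero coefficients $G_r=\langle\Delta,o_r\rangle$. Since the $o_r$ span, some value of $\sigma$ makes $E=0$. At that point $G=0$ and $Q=\epsilon$, so $G$ does not divide $Q$. Hence $\dot G=\mu G$ for a polynomial $\mu$ of degree at most one.

By (11), $\dot G$ has no terms $\sigma_r\sigma_l$ with $r\ne l$. So the linear coefficients of $\mu$ satisfy $\mu_r/G_r=-\mu_l/G_l$ for all $r\neq l$. As $m\ge3$, they vanish. Evaluating $\mu Q=\langle E,\dot E\rangle$ where $E=0$ then gives $\mu=0$. Thus $\langle\Delta,\dot E_{2L}\rangle=0$. Taking constant terms repeatedly in (11) gives $\langle\Delta,\dot E_j\rangle=0$ for every $j$.

If $\alpha\ne0$, let $j$ be the lowest sublayer with a nonzero rate. Its inputs do not move. The linear coefficients of $\langle\Delta,\dot E_j\rangle$ are then $\alpha_r\langle\Delta,o_r\rangle$ or $\alpha_i\langle\Delta,v_i-v_1\rangle$. One of them is nonzero, which is a contradiction. ∎

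Now suppose that $S\subset W$ consists of $p+1$ prompts with $\operatorname{cost}(w)<k(w)$. Let $V$ be the span of $V_*$ and all exponents of both computations on these prompts.

**Step 1: Mediation tensors.** In $K_V\otimes_{\mathbb Q}(V/V_*)$, define
$$\mathcal T_w=\sum_u\gamma_u\otimes u,\qquad \mathcal T'_w=\sum_i\frac{\partial g'}{\partial\tau'_i}(0)\otimes u'_i .$$
These are gradient-times-activation scores, with the product replaced by a tensor product as in Dehn's invariant of a polyhedron.

Let $\Omega$ be the space of Kähler differentials of $K_V$ over $K$. Its dimension over $K_V$ is $\operatorname{td}(K_V/K)$, which is at least $\dim V/V_*$ because $\delta(V)\ge0$. The map $\vartheta(u)=de^u/e^u-du$ is linear over $\mathbb Q$ and kills $V_*$. It therefore defines a $K_V$-linear map
$$K_V^p\oplus\big(K_V\otimes V/V_*\big)\to\Omega,\qquad(b,\ \gamma\otimes u)\mapsto\sum_lb_l\,d\phi_l+\gamma\,\vartheta(u).\tag{12}$$

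At each gate, $dX=X(du+\vartheta(u))$. By induction along the traces, the differential of every computed value lies in the image of (12). So (12) is onto, and its kernel has dimension at most $p$.

The same rule shows that $\vartheta(u)$ enters each computation exactly as an infinitesimal shift does. Computing $dg(w)$ along both traces shows that $(-\nabla_\phi g',\ \mathcal T_w-\mathcal T'_w)$ lies in the kernel. There are $p+1$ such vectors, so
$$\sum_{w\in S}\lambda_w(\mathcal T_w-\mathcal T_w')=0\tag{13}$$
for some $\lambda_w\in K_V$, not all zero. Let $S'=\{w:\lambda_w\ne0\}$ and $q=|S'|$.

**Step 2: Shifts that miss the imitator.** The prediction units of $S'$ span a space of dimension $\sum_{S'}k(w)$ in $V/V_*$. The imitator's exponents on $S'$ span a space of dimension at most $\sum_{S'}k(w)-q$. So there are linear maps $\alpha^1,\dots,\alpha^q:V/V_*\to\mathbb Q$ that kill the second space and have independent restrictions to the first.

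For $w\in S'$, define $\Gamma_w\in K_w^q$ by
$$(\Gamma_w)_l=\sum_u\alpha^l(u)\gamma_u,$$
where $u$ runs over the prediction units of $w$. Applying each $\alpha^l$ to (13) gives $\sum_{S'}\lambda_w\Gamma_w=0$. The complex span $\Sigma$ of the $\Gamma_w$ therefore has dimension below $q$. Since every $\lambda_w$ in this sum is nonzero, $\Sigma$ is still spanned after any one $\Gamma_w$ is removed.

**Step 3: Separating the prompts.** Fix $w\in S'$. By Step 2, $\Sigma$ is cut out by linear equations with coefficients in $K_{-w}$. Expand $\Gamma_w$ in a $K$-basis of $K_w$, with coefficient vectors in $K^q$. By linear disjointness, each coefficient vector satisfies those equations, and so lies in $\Sigma$.

The coefficient vectors of all $w\in S'$ therefore span a proper $K$-subspace of $K^q$. Choose a nonzero $\mu\in K^q$ orthogonal to it. For every $w\in S'$,
$$\sum_u\Big(\sum_l\mu_l\alpha^l(u)\Big)\gamma_u=0.$$
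By Lemma A.5, $\sum_l\mu_l\alpha^l$ vanishes on every prediction unit of $S'$. But rational vectors that are independent over $\mathbb Q$ remain independent over $K$. This contradicts the choice of the $\alpha^l$. ∎

### A.7 Proof of Theorem 3.7

(1) The output depends on all units in sublayers at most $2L-2$, and on the units of the last two sublayers at position $n$. By Lemma A.3, each such unit above sublayer 1 contributes one dimension.

A logit in sublayer 1 is determined by a head, two tokens and a distance. The units of that sublayer therefore contribute a dimension $k_1(w)\le H|\mathcal V|^2n$. Exponentiate a basis of them, and obtain their other exponentials from constants, products and radicals. The rest of the forward pass is unchanged.

(2) Take $V_0$ from Appendix A.4 and put $B=\dim V_0/C$. The cost bound follows from (9).

Suppose that the trace on $w$ has depth at most $2L-1$. Let $S_l$ be the span of $V_0$ and the exponents of gates of depth at most $l$. We show by downward induction that the units of sublayer $j$ at position $n$ lie in $S_{j-1}$. For $j=2L$, this follows from (9).

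Assume the claim for some $j\ge2$, and let $\alpha$ vanish on $S_{j-2}$. The derivation $D_\alpha$ kills the input of every gate of depth at most $j-1$. By (8), the exponent $u'$ of such a gate has derivative $0$ if the gate is an exponential, and $-\alpha(u')$ if it is a logarithm. So $D_\alpha$ takes rational values on $S_{j-1}$.

Lemma A.4(b) now gives $\dot E_{j-1}(n)=0$. By Lemma A.4(a), $\alpha$ kills the units of sublayer $j-1$ at position $n$. Since $\alpha$ was arbitrary, these units lie in $S_{j-2}$.

At the end of the induction, the units of sublayer 1 at position $n$ lie in $S_0=V_0$. One head has $n-1$ of them, and they are independent modulo $C$. Hence $n-1\le B$.

(3) Restrict $W$ to the prompts of length $n$ that are reproduced below the stated cost. By (10), there are at most $pLHn^2$ unclean prefixes.

Suppose that all prefixes of some $w\in W$ that are longer than $t$ are clean. The units at these prefixes above sublayer 1 are then jointly independent modulo $V_0$, as one sees by considering the longest prefix in a relation. Those in the attention sublayers of layers $2,\dots,L-1$ belong to $U(w)$. By (9),
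$$\operatorname{cost}(w)\ge(L-2)H\sum_{i=t+1}^n(i-1)=(L-2)H\Big[\tbinom n2-\tbinom t2\Big],$$
contrary to the choice of $W$.

So every $w\in W$ has an unclean prefix longer than $t$. Each such prefix begins at most a fraction $2^{-t}$ of the prompts of length $n$. ∎

### A.8 Proof of Proposition 4.1

(1) Divide the prompts into $p$ groups of size $\ell$, and store the sum of $g$ over each group. On a prompt $w$, run the transformer on the other members of its group and subtract the results from the stored sum. This has cost $O(\ell n^2)$.

Use the notation of Appendix A.6, with $S$ equal to the group of $w$. Every entry of $\nabla g'(0)$ lies in $K_{-w}$. If (3) held, every $\gamma_u$ would lie in $K_w\cap K_{-w}=K$. Since $k(w)\ge2$, this contradicts Lemma A.5.

(2) Let $A$ be an invertible rational $m\times m$ matrix with no zero entry. Let $u$ be the vector of last-layer neuron units at the prediction position. Modify the trace of Theorem 3.7(1) so that it exponentiates the entries of $Au$ and recovers each $e^{u_r}$ as a product of rational powers. The cost is unchanged.

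A shift $\tau'$ of the new gates acts as the shift $A^{-1}\tau'$ of the neurons. Shifting neuron $r$ alone therefore corresponds to column $r$ of $A$, which has $m$ nonzero entries. ∎
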